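# Exact Clustering: How Many Samples the Constrained MLE Needs

Claude

*Autonomous unpublished manuscript*

## 1 Hard constraint

### Model

Each of $K$ categories provides $n$ independent observations from $N_p(0,\Sigma_k)$, and $S_k$ is the average of their outer products. In the model of Hu (2021), the precision matrices $\Omega_k=\Sigma_k^{-1}$ fall into $R\ge2$ groups,

$$\Omega_k=\Theta_0+u_k\Theta_{z(k)},\qquad z\in[R]^K,$$

and the degrees $u_k$ sum to zero within each group. Hu bounds the probability that the constrained MLE recovers the groups exactly. That bound needs $n$ to be at least of order $p^2$.

We determine how far it can be improved. Let $m$ be the lower bound on $|u_k|$, and let $\delta=1-\gamma$ be the upper bound on the cosine between factor matrices. Fix $R$, $K\ge 3R+1$ and the eigenvalue bounds, including a lower bound for the $\Omega_k$. For small $m$ and $\gamma$, the worst-case sample size of the MLE has exact order

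$$\frac{p}{m\sqrt\gamma}+\frac1{m\gamma}+\frac1{pm^2\gamma}.$$

The first term is a defect of the likelihood: another estimator replaces it by $p$.

### Notations

1. A star marks true parameters. Let $I_r=\{k:z(k)=r\}$ and $MCR(z,z^*)=\max_{r,\,a\ne a'}\min\{|I_a^*\cap I_r|,|I_{a'}^*\cap I_r|\}$. When all groups are nonempty, $MCR=0$ means that the partitions coincide.

2. Let $\mathbb H$ be the space of $K$-tuples of symmetric $p\times p$ matrices. We view a tuple as a block diagonal matrix. This defines products, traces, determinants, $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$, $\|\cdot\|_{op}$ and the Schatten norm $\|\cdot\|_4$. We also use $|A|=(\sum_k\|A_k\|_{op}^2)^{1/2}$, which satisfies $\|A\|_{op}\le|A|$ and $\|A\|_F\le\sqrt p\,|A|$.

3. For $x\in\mathbb R^K$, let $x\otimes\Theta=(x_k\Theta)_k$ and $A[x]=\sum_kx_kA_k$. A $K\times K$ matrix $G$ acts on $\mathbb H$ by $(GA)_k=\sum_lG_{kl}A_l$, and $|GA|\le\|G\|_F|A|$. For a projector $P$, let $P^\perp=\mathrm{Id}-P$.

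4. Unless stated otherwise, the constants $c,C>0$ and those in $O(\cdot)$ and $\asymp$ depend only on $R$ and on $\tau_0,\tau_1,\tau_2$ below.

### Parameter Space

Call $(u,z)$ a *design* if

$$\min_k|u_k|>m,\qquad \sum_{k\in I_r}u_k=0,\qquad\sum_{k\in I_r}u_k^2=1\quad\text{for all }r\in[R].$$

The search space $\mathcal P$ consists of designs together with positive definite $\Theta_0,\dots,\Theta_R$ such that every $\Omega_k$ is positive definite and $\cos(\Theta_r,\Theta_s)<1-\gamma$ for distinct $r,s\in[R]$.

The truth lies in the subset $\mathcal P^*$ on which the eigenvalues of $\Theta_0,\dots,\Theta_R$ belong to $(\tau_1,\tau_2)$ and $\Omega_k\succeq\tau_0I$ for all $k$. Here $0<\tau_0\le\tau_1/4$. These are Hu's spaces with the conditions on $\Omega_k$ added. Some such condition is needed because degrees can be negative. After rescaling the data, we may assume $\tau_1<1<\tau_2$.

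### Estimator

Let $\mathcal Q(\Omega)=\langle S,\Omega\rangle-\log\det\Omega$, and let $\mathcal Q(z)$ be its infimum over the points of $\mathcal P$ with labels $z$. The MLE $\hat z$ minimizes $\mathcal Q(z)$, with ties broken arbitrarily.

For comparison, take two disjoint subsamples of size $\lfloor n/2\rfloor$ in each category, with sample covariances $S'$ and $S''$. For a design, let $u^{(0)}=\mathbf 1/\sqrt K$, let $u^{(r)}$ equal $u$ on $I_r$ and zero elsewhere, and let

$$P=\sum_{r=0}^Ru^{(r)}u^{(r)\top}.$$

This is an orthogonal projector. The *split estimator* $\tilde z$ minimizes over $z$ the infimum over $u$ of

$$\mathcal L(u,z)=\langle (S')^{-1},P^\perp (S'')^{-1}\rangle .$$

### Exact Clustering rate

Throughout, $t\ge1$, $q=K+t$ and

$$n_0(q)=q+\frac{\sqrt q}{m\gamma}+\frac q{pm^2\gamma}.$$

The lower bounds assume, for a sufficiently small constant $c_0$,

$$K\ge3R+1,\qquad\gamma\le c_0,\qquad Km^2\le c_0. \tag{A}$$

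The hard constraint already forces $Km^2<R$.

**Theorem 1** (Success of the MLE)**.** *If $n\ge C\{p/(m\sqrt\gamma)+n_0(q)\}$, then $\mathbb P(MCR(\hat z,z^*)=0)\ge1-e^{-t}$ at every point of $\mathcal P^*$.*

**Theorem 2** (Failure of the MLE)**.** *Assume (A), $q\le p$ and*

$$Cp\le n\le c\min\Big\{\frac p{m\sqrt\gamma},\ \frac{p^2}{m\sqrt q},\ \frac{p^3}q\Big\}.$$

*Then $\mathbb P(MCR(\hat z,z^*)=0)\le e^{-t}$ at some point of $\mathcal P^*$. This remains true if any deterministic real-valued penalty on the partition is added to $\mathcal Q(z)$.*

**Theorem 3** (Success of the split estimator)**.** *If $n\ge C\{p+n_0(q)\}$, then $\mathbb P(MCR(\tilde z,z^*)=0)\ge1-e^{-t}$ at every point of $\mathcal P^*$.*

**Theorem 4** (Failure of all estimators)**.** *Assume (A). If $n\le c/(pm^2\gamma)$, or if $p\le n\le c/(m\gamma)$, then every estimator misses the partition with probability at least $1/3$ at some point of $\mathcal P^*$.*

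Let $n_{\rm ML}$ be the least sample size from which on the MLE clusters exactly with probability at least $3/4$, everywhere in $\mathcal P^*$.

**Corollary 1** (Sharp sample size)**.** *Assume (A).*

*(i) For fixed $K$ and $m\sqrt\gamma$ sufficiently small, with all constants allowed to depend on $K$,*

$$n_{\rm ML}\asymp\frac{p}{m\sqrt\gamma}+\frac1{m\gamma}+\frac1{pm^2\gamma}.$$

*(ii) If $K<p$ and $p^2\ge K\max\{1/\gamma,\,1/(m\sqrt\gamma)\}$, then $n_{\rm ML}\asymp p/(m\sqrt\gamma)$ uniformly in $K$.*

**Remark 1.** Fix a small $\gamma$ and let $p\to\infty$. If $m=\sqrt{c_0/K}$ and $3R<K<p$, the MLE needs order $p\sqrt K$ samples per category. If $K$ is fixed and $m=1/p$, it needs order $p^2$. In both cases the split estimator needs only $O(p)$. For fixed $K$ and under (A), Theorem 4 shows that the split estimator is optimal up to constants among sample sizes $n\ge Cp$.

**Remark 2.** The exponent in Lemma 1 of Hu (2021) has order $nm^2F^2/(p^2K)$, where $F^2=2m^2\tau_1^2-2\delta\tau_2^2/m^2$. This quantity is negative on $\mathcal P^*$, because $m<1$ and $\delta>\cos(\Theta_1,\Theta_2)\ge\tau_1^2/\tau_2^2$. Even with $F$ read as a positive constant, that lemma requires $n\gtrsim p^2K/m^2$. Lemma 1 below supplies a valid separation inequality. Theorem 1 retains the exponential decay in $n$.

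**Remark 3.** Likelihood maximization attains the exact recovery threshold in the two-block stochastic block model (Abbe et al., 2016). The bias of $K$-means under unequal covariances (Royer, 2017; Giraud and Verzelen, 2019) concerns a misspecified likelihood. In Theorem 2 the likelihood is correct, and the true partition loses to one with the same group sizes.

The closest known effect is the shift of order $p^3/n$ in likelihood ratio statistics for covariance matrices (Bai et al., 2009; He et al., 2021). Here the matrix parameters bias the fitted degrees by order $p/n$, in the manner of Neyman and Scott (1948). Our construction makes the biased degrees satisfy the hard constraint of a wrong partition.

The two terms of Theorem 4 parallel the two regimes found by Ndaoud (2022) for Gaussian mixtures. We borrow his use of a Gaussian prior, and sample splitting plays the role of his diagonal deletion.

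**Remark 4.** We do not determine the dependence on a growing $K$ outside Corollary 1(ii), nor what other estimators can achieve when $n<Cp$. Neither estimator is claimed to be computationally efficient.

*Proof of Corollary 1.* The upper bounds are Theorem 1 with $t=2$. Write $n_1,n_2,n_3$ for the three terms in (i).

If $n_3$ is the largest, use the first case of Theorem 4. The same case suffices if $p\le K$, since then $n_1\le Kn_2\le K^2n_3$. If $n_2$ is the largest, then $n_2/p\ge1/(m\sqrt\gamma)$ is large, and the second case applies. If $n_1$ is the largest and $p>K$, then $n_1\ge n_2$ gives $p^2/m\ge n_1$, and $n_1\ge n_3$ gives $p^3\ge n_1$. So Theorem 2 with $t=1$ applies at a sample size of order $n_1$.

The assumptions of (ii) give $n_0(K+2)\le Cn_1$, $p^2/(m\sqrt K)\ge n_1$ and $p^3/K\ge n_1$. Theorems 1 and 2 therefore match. □

## 2 Profile likelihood

### Separation

For a design, put $\rho=\|P-P_*\|_F\le\sqrt{2R+2}$ and $b=\|P^\perp\Omega^*\|_F$.

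**Lemma 1** (Separation)**.** *Every design satisfies $b^2\ge\tau_1^2p\gamma\rho^2/2$. If its partition is wrong, then $\rho\ge m$. If its partition is correct, then $b^2\ge\tau_1^2p\rho^2/2$.*

*Proof.* Let $A_k=u_k^*\Theta^*_{z^*(k)}$. Since $\sum_kA_k=0$, Lagrange's identity gives

$$b^2=\sum_k\|A_k\|_F^2-\sum_{r=1}^R\|A[u^{(r)}]\|_F^2=\sum_{r=1}^R\ \sum_{k<l,\ k,l\in I_r}\|u_lA_k-u_kA_l\|_F^2 .$$

If the $\Theta_a^*$ were orthonormal, this sum would be $\|P^\perp P_*\|_F^2=\rho^2/2$. Each term involves at most two factors. Their squared norms are at least $p\tau_1^2$, and distinct factors have cosine in $(0,1-\gamma)$. So each term is at least $p\tau_1^2\gamma$ times its orthonormal counterpart. For the correct partition each term involves one factor, and $\gamma$ can be dropped.

A wrong partition splits some $I_a^*$. Choose $r$ such that $I_a^*\cap I_r$ is a nonempty proper subset of $I_a^*$, and let $w$ be the sum of $u_k^{*2}$ over it. For $k$ in this subset and $l\in I_a^*\setminus I_r$, we have $(P_*-P)_{kl}=u_k^*u_l^*$. Hence $\rho^2\ge2w(1-w)\ge\min\{w,1-w\}\ge m^2$. □

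### Noise

Put

$$y=p/n,\qquad\alpha=py^2+q/n,\qquad W=\Sigma^{-1/2}S\Sigma^{-1/2}-I .$$

Call a deterministic family of linear maps on $\mathbb H$ *small* if its members have norm at most $C$ and it has $\epsilon$-nets of size $(C/\epsilon)^{CK}$ for $0<\epsilon\le1$. Norms of maps are induced by $\|\cdot\|_F$ unless stated otherwise, and $\mathrm{Tr}$ is the trace of a map.

**Lemma 2** (Uniform noise bounds)**.** *Let $n\ge p+q$, and take a small family of maps of rank at most $d$. With probability at least $1-e^{-q}$, all its members satisfy*

$$\|\mathcal AW\|_F\le C\sqrt{(d+q)/n}. \tag{1}$$

*If $d\le Cp^2$, then on the same event, for all members $\mathcal A,\mathcal B,\mathcal C$ and all unit $x\in\mathbb R^K$,*

$$\|(\mathcal AW)[x]\|_{op}\le C\sqrt{(p+q)/n},\qquad\|\mathcal AW\|_4\le C\alpha^{1/4}, \tag{2}$$

$$\Big|\langle W,\mathcal AW\rangle-\frac2n\mathrm{Tr}\,\mathcal A\Big|\le C\Big(y\sqrt q+\frac qn\Big),\qquad|\mathrm{tr}\{(\mathcal AW)(\mathcal BW)(\mathcal CW)\}|\le C\alpha. \tag{3}$$

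*Proof.* **Step I: Fixed maps.** Let $s\ge q$ and $\lambda=s/q$. We show that the $L^s$ norm of each left side is at most $\lambda^3$ times the right side.

Write $W_k=X_kX_k^\top/n-I$ with $X_k$ standard Gaussian. The covariance of $W$ on $\mathbb H$ is $(2/n)\mathrm{Id}$. Bernstein's inequality gives $\|\langle W,V\rangle\|_{L^s}\le C(\sqrt{s/n}+s/n)\|V\|_F$ for all $s\ge2$. Apply it with exponent $p+s$ on a $1/4$-net of the unit sphere of $\mathbb R^p$ with at most $9^p$ points (Vershynin, 2018). This yields

$$\big\|\,\|(\mathcal AW)[x]\|_{op}\big\|_{L^s}\le C\big\{\sqrt{(p+s)/n}+(p+s)/n\big\},\qquad s\ge2, \tag{4}$$

which handles the first part of (2).

A locally Lipschitz function of a standard Gaussian vector satisfies $\|f-\mathbb Ef\|_{L^s}\le C\sqrt s\,\|\nabla f\|_{L^s}$ (Pisier, 1986). Also $\max_k\|X_k\|_{op}$ has $L^{2s}$ norm at most $C\sqrt{n\lambda}$. By the chain rule,

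$$\|f(W)-\mathbb Ef(W)\|_{L^s}\le C\lambda\sqrt{q/n}\,\big\|\,\|\nabla f(W)\|_F\big\|_{L^{2s}}. \tag{5}$$

Let $V=\mathcal AW$, so that $\mathbb E\|V\|_F^2\le Cd/n$. Moments of Gaussian polynomials of bounded degree are equivalent (Janson, 1997). Together with (4), this gives for $d\le Cp^2$

$$\mathbb E\|V\|_4^4\le\sum_k(\mathbb E\|V_k\|_{op}^4)^{1/2}(\mathbb E\|V_k\|_F^4)^{1/2}\le Cy\,\mathbb E\|V\|_F^2\le Cpy^2 .$$

Both norms of $V$ are Lipschitz in $W$, so (5) handles (1) and the second part of (2). The quadratic form has gradient $(\mathcal A+\mathcal A^*)W$, so (5) and (1) handle it too.

The gradient of the cubic form is bounded by products of two Schatten 4-norms. Its fluctuation is therefore at most $C\lambda^3\sqrt{q/n}\sqrt\alpha\le C\lambda^3\alpha$. For its mean, let $\xi_k$ have $k$-th block $gg^\top-I$, with $g\sim N_p(0,I)$, and all other blocks zero. By independence, the mean is

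$$n^{-2}\sum_k\mathbb E\,\mathrm{tr}\{(\mathcal A\xi_k)(\mathcal B\xi_k)(\mathcal C\xi_k)\}.$$

We have $\mathbb E\|\mathcal C\xi_k\|_F^2\le Cp^2$ and $\sum_k\mathbb E\|\mathcal A\xi_k\|_F^2=2\,\mathrm{Tr}\,\mathcal A^*\mathcal A\le Cp^2$, and likewise for $\mathcal B$. Hölder's inequality, moment equivalence and Cauchy–Schwarz in $k$ bound the mean by $Cp^3/n^2\le C\alpha$.

**Step II: Chaining.** Each left side is a norm of an expression that is linear in each of its arguments $\mathcal A,\mathcal B,\mathcal C,x$. Approximate the arguments along $2^{-j}$-nets, $j\ge0$. At level $j$ there are at most $e^{CK(j+1)}$ increments. Each is a sum of at most three expressions of the same form, with one argument of norm $O(2^{-j})$ and all ranks at most $2d$.

Apply Step I and Markov's inequality with $s=C'q(j+1)$, for a large $C'$. Outside an event of total probability $e^{-q}$, all increments at every level $j$ are at most $C2^{-j}(j+1)^3$ times the right side. Summing over $j$ finishes the proof. □

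### Decomposition

Let $\mathcal JA=\Sigma^{1/2}A\Sigma^{1/2}$. This map is self-adjoint, and $\mathcal J^{\pm1}$ are bounded for both $\|\cdot\|_F$ and $|\cdot|$. For a design, the orthogonal projector onto $\mathcal JP\mathbb H$ is

$$\Pi=\mathcal JP\mathcal M^{-1}P\mathcal J,\qquad\mathcal M=P\mathcal J^2P+P^\perp. \tag{6}$$

Define

$$Z=\Pi W,\quad N_r=(\mathcal J^{-1}Z)[u^{(r)}],\quad T=(I+Z)^{-1}=I-Z+Y,\quad Y=Z^2T,$$

$$B=\Pi^\perp I=\Pi^\perp\mathcal JP^\perp\Omega^*,\qquad E=\Pi^\perp T=B+\Pi^\perp Y .$$

Let $\Phi(A)=\mathrm{tr}A-\log\det(I+A)$. For $\|A\|_{op}\le1/2$,

$$\Phi(A)=\tfrac12\|A\|_F^2\{1+O(\|A\|_{op})\}. \tag{7}$$

For positive definite $\Omega\in P\mathbb H$, set

$$\Delta(\Omega)=\mathcal Q(\Omega)-\mathcal Q(\Omega^*)+\Phi(Z_*),\qquad\mathcal D(\Omega)=\Phi\big(T^{-1/2}(\mathcal J\Omega)T^{-1/2}-I\big).$$

The difference $\Delta-\mathcal Q$ does not depend on the candidate, so the MLE minimizes $\Delta$. Finally, let $\mathcal S=\mathrm{span}\{\Theta_1^*,\dots,\Theta_R^*\}$.

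**Lemma 3** (Profile likelihood)**.** *Let $n\ge C(p+q)$. With probability at least $1-2e^{-q}$, the following hold for all designs and all positive definite $\Omega\in P\mathbb H$.*

*(a) The quantities $|Z|$ and $\|N_r\|_{op}$ are at most $C\sqrt{(p+q)/n}\le1/4$. The projection of $N_r$ on $\mathcal S$ has Frobenius norm at most $C\sqrt{q/n}$. Moreover,*

$$\|N_r\|_F^2\le C\frac{p^2+q}n,\qquad\|Z-Z_*\|_F^2\le C\rho^2\frac{p^2+q}n,\qquad\|Y\|_F^2\le C\alpha .$$

*(b) $|\Delta(\Omega)-\mathcal D(\Omega)|\le C\{b\sqrt{q/n}+\rho(y\sqrt q+\alpha)\}$.*

*(c) If $\Pi V=0$ and $\|V\|_{op}\le1/4$, then $\mathcal D(\Omega)\ge\langle E,V\rangle-\Phi(T^{1/2}VT^{1/2})$.*

*(d) $\Delta(\Omega)\ge cb^2-C(\alpha+\rho y\sqrt q)$.*

*Proof.* **Step I: Part (a).** Bounded sets of $K\times K$ matrices of rank at most $2R+2$ have $\epsilon$-nets of size $(C/\epsilon)^{CK}$. The spectrum of $\mathcal M$ lies in $[c,C]$, so $\Pi$ is Lipschitz in $P$. For $\rho>0$, the identity

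$$\mathcal M^{-1}-\mathcal M_*^{-1}=-\mathcal M^{-1}(\mathcal M-\mathcal M_*)\mathcal M_*^{-1}$$

and (6) express $(\Pi-\Pi_*)/\rho$ as a bounded Lipschitz function of $(P,(P-P_*)/\rho)$. Hence the maps $\Pi$, $\mathcal J^{-1}\Pi$ and $(\Pi-\Pi_*)/\rho$ form a small family of rank $O(p^2)$.

Let $\mathcal R$ project onto $\mathbb R^K\otimes\mathcal S$. The maps $\mathcal R\mathcal J^{-1}\Pi$ and $\mathcal R\mathcal J\Pi^\perp$ form a small family of rank at most $KR$. Apply Lemma 2 to both families. Part (a) follows, using $\mathcal J^{-1}Z=\sum_ru^{(r)}\otimes N_r$ for the bound on $|Z|$. Since $P^\perp\Omega^*\in\mathbb R^K\otimes\mathcal S$, we also get $|\langle W,B\rangle|\le Cb\sqrt{q/n}$.

**Step II: Part (b).** Let $A=\mathcal J\Omega$. Then $\langle W,A\rangle=\langle Z,A\rangle$ and $\mathrm{tr}W=\mathrm{tr}Z+\langle W,B\rangle$. This gives the exact identity

$$\mathcal Q(\Omega)-\mathcal Q(\Omega^*)=\langle I+W,A-I\rangle-\log\det A=\mathcal D(\Omega)-\Phi(Z)-\langle W,B\rangle .$$

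Write $x-\log(1+x)=x^2/2-x^3/3+\psi(x)$, where $\psi'(x)=x^3/(1+x)$. Then

$$\Phi(Z)-\Phi(Z_*)=\tfrac12\langle W,(\Pi-\Pi_*)W\rangle-\tfrac13\mathrm{tr}\{(Z-Z_*)(Z^2+ZZ_*+Z_*^2)\}+\mathrm{tr}\{\psi(Z)-\psi(Z_*)\}.$$

The two projectors have equal rank, so $\mathrm{Tr}(\Pi-\Pi_*)=0$. By (3), the first two terms are $O(\rho(y\sqrt q+\alpha))$. The last has absolute value at most $2\|Z-Z_*\|_4\max(\|Z\|_4,\|Z_*\|_4)^3$, which is $O(\rho\alpha)$ by (2).

**Step III: Parts (c) and (d).** We use weak duality for the log determinant, as in Banerjee et al. (2008): for positive definite $G$ and $A$,

$$\langle G,A\rangle-\mathrm{tr}I-\log\det A\ge\log\det G.$$

Take $G=I+Z+V$. Since $\langle V,A\rangle=0$, we obtain $\mathcal D(\Omega)\ge\log\det(I+T^{1/2}VT^{1/2})$. This is (c), because $\langle T,V\rangle=\langle E,V\rangle$.

Now take $V=\theta\mathcal J^{-1}P^\perp\Omega^*$ with a small constant $\theta$. This is allowed because $\|P^\perp\Omega^*\|_{op}\le R\tau_2$. We have $\langle B,V\rangle=\langle I,V\rangle=\theta b^2$, so

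$$\mathcal D(\Omega)\ge\theta b^2-C\theta b\sqrt\alpha-C\theta^2b^2\ge cb^2-C\alpha .$$

Combining this with (b) gives (d). □

## 3 Rate of the MLE

To verify the cosine constraint, we use the gap

$$g(A,A')=\|A\|_F\|A'\|_F-\langle A,A'\rangle.$$

By Cauchy–Schwarz, applying the same orthogonal projection to both arguments cannot increase $g$.

### Upper bound

*Proof of Theorem 1.* Work on the event of Lemma 3.

**Step I: Wrong partitions.** Lemma 1 gives $\rho y\sqrt q\le Cb\,y\sqrt{q/(p\gamma)}$, and $b^2\ge cpm^2\gamma$ for a wrong partition. By Lemma 3(d), every candidate with a wrong partition has

$$\Delta\ge cpm^2\gamma-C\Big(\alpha+\frac{pq}{n^2\gamma}\Big). \tag{8}$$

**Step II: A feasible point with the true design.** Take the $N_r$ of the true design, and let $N_r'$ be the component of $N_r$ orthogonal to $\mathcal S$. Put $\nu=(p^2+q)/(np)$ and $\kappa=C_1\nu$. For $r\in[R]$, define

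$$\tilde\Theta_r=\Theta_r^*-N_r',\qquad\Theta_r=\tilde\Theta_r-\kappa\|\tilde\Theta_r\|_F\,I/\sqrt p,\qquad\Theta_0=\Theta_0^*-N_0/\sqrt K .$$

All perturbations are small in operator norm, so these matrices and the resulting $\Omega_k$ are positive definite.

We have $g(\tilde\Theta_r,\tilde\Theta_s)\ge g(\Theta_r^*,\Theta_s^*)$ and $\|\tilde\Theta_r\|_F^2\le(1+C\nu)\|\Theta_r^*\|_F^2$. Therefore $1-\cos(\tilde\Theta_r,\tilde\Theta_s)>\gamma/(1+C\nu)$.

The shift by a multiple of $I$ repairs this loss. Let $\theta_r=\tilde\Theta_r/\|\tilde\Theta_r\|_F$ and $\ell_r=\|\theta_r-\kappa I/\sqrt p\|_F$. Since $\langle\theta_r,I/\sqrt p\rangle\ge c$ and $\kappa$ is small, we have $\ell_r^2\le1-c\kappa$ and $|\ell_r-\ell_s|\le2\kappa\|\theta_r-\theta_s\|_F$. The identity

$$\|\theta_r-\theta_s\|_F^2=(\ell_r-\ell_s)^2+2\ell_r\ell_s\{1-\cos(\Theta_r,\Theta_s)\}$$

shows that the shift multiplies $1-\cos$ by at least $(1-4\kappa^2)/(1-c\kappa)$. For large $C_1$ and small $\nu$, this exceeds $1+C\nu$. So the point lies in $\mathcal P$.

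By Lemma 3(a), $\mathcal J\Omega-T$ is small in operator norm, and its Frobenius norm is $O(\sqrt\alpha+\sqrt{q/n}+\sqrt p\,\nu)=O(\sqrt\alpha)$. Here $b=\rho=0$, so $\Delta(\Omega)=\mathcal D(\Omega)\le C\alpha$.

**Step III: Combine.** The assumption on $n$ makes each of $py^2$, $q/n$ and $pq/(n^2\gamma)$ a small multiple of $pm^2\gamma$. Thus (8) exceeds the value found in Step II. □

### Lower bound

*Proof of Theorem 2.* Fix a small constant $\epsilon$, chosen last. Implied constants do not depend on it. With suitable constants in the hypotheses, each of

$$\sqrt\gamma,\quad y,\quad m\sqrt K,\quad\frac{m\sqrt\gamma}y,\quad\frac{m\sqrt q}{py},\quad\frac{\sqrt{q/n}}{\sqrt p\,y},\quad\frac{\sqrt q}p \tag{9}$$

is at most $\epsilon^2$. Put $\eta=(\sqrt\gamma+y)/\epsilon$. Then $\eta\le2\epsilon$, $\eta(m+y)\le4\epsilon y$ and $\alpha\le2py^2$.

**Step I: The direction of the bias.** Under $z^*$, group $r$ contains two *heavy* categories and one *light* category $k_r$. The other $K-3R\ge1$ categories are also light and belong to group 1. Let $z'$ move each $k_r$ to group $r+1$ modulo $R$.

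Let $a^0\in\mathbb R^K$ equal $\pm1/\sqrt2$ on each heavy pair and zero elsewhere. Let $P_0$ be the projector built from $(a^0,z^*)$ in the same way as $P$. Put $\Lambda=\mathrm{diag}(\mathbf 1+a^0)^{-1}$. Let $H$ be the orthogonal projector onto the range of $\Lambda P_0$, let $h$ be its diagonal, and set $\beta=\Lambda^{-1}h$. Since $\sum_kh_k=R+1$, we have $\|\beta\|=O(1)$.

Write $\omega_\pm=1\pm1/\sqrt2$. The range of $H$ has the following orthogonal basis. There are $R$ vectors equal to $(\omega_-,-\omega_+)$ on one heavy pair and zero elsewhere, each of squared norm 3. The last vector equals $\frac23(\omega_+,\omega_-)$ on every heavy pair and 1 elsewhere, and has squared norm $K'=K-2R/3$.

Thus $\beta_k=1/K'$ on light categories, and $h_\pm=\omega_\mp^2/3+4\omega_\pm^2/(9K')$ on heavy ones. The sum of $\beta$ over a heavy pair is $2/K'+f$, where $f=1/3+2/(9K')$. Under both $z^*$ and $z'$, the mean of $\beta$ over group $r$ is therefore

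$$1/K'+f/|I_r^*|. \tag{10}$$

Let $\mathcal T$ be the space of vectors whose group means under $z^*$ are all equal. Since $|I_1^*|\ge4$ and $|I_2^*|=3$,

$$\mathrm{dist}(\beta,\mathcal T)\ge f/12\ge1/36. \tag{11}$$

**Step II: The parameter.** Choose $v_r=O(y)$, indexed modulo $R$, with

$$v_r-v_{r-1}=yf(1-R|I_r^*|/K).$$

This is possible because the right sides sum to zero. For a large constant $C_1$, define $a\in\mathbb R^K$ as follows.

- Set $a_{k_r}=3m+C_1y+v_r$.
- On the other light categories, use $\pm(3m+C_1y/K)$ with alternating signs.
- On each heavy pair, use $\pm1/\sqrt2$ minus half the sum of the light entries of its group under $z^*$.

Then $a$ has zero group sums under $z^*$, and $\|a-a^0\|=O(\epsilon)$. Let $\bar\beta=1/K'+Rf/K$ be the mean of $\beta$, and put

$$a'=a+y(\beta-\bar\beta\mathbf 1).$$

By (10), the sum of $a'$ over group $r$ of $z'$ is $v_{r-1}-v_r+yf(1-R|I_r^*|/K)=0$. All entries of $a$ and $a'$ have absolute value at least $3m$, and their group norms are $1+O(\epsilon)$. Normalizing within groups gives designs $(u^*,z^*)$ and $(u',z')$.

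Let $\Gamma$ be a traceless diagonal matrix with diagonal entries $\pm1$, apart from one zero if $p$ is odd. Take

$$\Theta_0^*=I,\qquad\Theta_r^*=\|a_{I_r^*}\|\,(I+\eta r\Gamma).$$

Distinct factors have $1-\cos\ge c\eta^2>\gamma$. The eigenvalue conditions also hold, since $\omega_->1/4$. So this point is in $\mathcal P^*$.

The vector $\tilde a=(z^*(k)a_k)_k$ lies in the range of $P_*$. Hence, for every design,

$$P^\perp\Omega^*=P^\perp a\otimes I+\eta P^\perp\tilde a\otimes\Gamma,\qquad\|P^\perp\tilde a\|=O(\rho). \tag{12}$$

**Step III: Expansion.** Work on the event of Lemma 3. Call a design *near* if it is $(u',z')$, or if it has the true partition and $b\le C_2\sqrt p\,y$. The constant $C_2$ is fixed in Step IV, independently of $\epsilon$. Near designs satisfy

$$\|P^\perp a\|=O(y),\qquad\rho=O(m+y),\qquad b=O(\sqrt p\,y).$$

For the true partition, this follows from (12) and Lemma 1. For $(u',z')$, it follows from (12), $P'^\perp a=-yP'^\perp\beta$ and $\|u'^{(r)}-u^{*(r)}\|=O(m+y)$. By Lemma 3(b) and (9), near designs satisfy

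$$\Delta=\mathcal D+O(\epsilon py^2). \tag{13}$$

As maps on $\mathbb H$, we have $\mathcal J=\Lambda+O(\epsilon)$ and $P=P_0+O(\epsilon)$, for both $\|\cdot\|_F$ and $|\cdot|$. The inverse of $P_0\Lambda^2P_0+P_0^\perp$ differs from the identity by a $K\times K$ matrix of bounded rank and norm. It is therefore bounded for both norms. A Neumann series in (6) gives $\Pi=H+O(\epsilon)$ for both norms. With (12) and Lemma 3(a), we obtain

$$|B-H^\perp\Lambda P^\perp a\otimes I|=O(\epsilon y),\qquad|Y|+|E|=O(y). \tag{14}$$

Let $x_0,\dots,x_R$ be an orthonormal basis of the range of $H$, and let $Z_0=HW=\sum_jx_j\otimes W[x_j]$. Apply Lemma 2 once more, to the finite family consisting of $H$, $(\Pi_*-H)/\epsilon$ and the $x_ix_j^\top$. The total exceptional probability is now at most $3e^{-q}\le e^{-t}$. We get

$$\|Z_0\|_{op}=O(\sqrt y),\qquad\|Z-Z_0\|_F=O(\epsilon\sqrt{py}),\qquad\langle W[x_i],W[x_j]\rangle=py\{1_{i=j}+O(\epsilon)\}.$$

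In particular, the $k$-th block of $Z_0^2$ has trace $pyh_k\{1+O(\epsilon)\}$. Let $\Psi$ consist of the traceless parts of these blocks. It does not depend on the design, and $\|\Psi\|_F^2=O(py^2)$. Up to Frobenius errors $O(\epsilon\sqrt p\,y)$, we have $Y=yh\otimes I+\Psi$, and hence

$$E=H^\perp\Lambda(P^\perp a+y\beta)\otimes I+H^\perp\Psi.$$

The two summands are orthogonal, so

$$\|E\|_F^2=\|H^\perp\Psi\|_F^2+p\,\|H^\perp\Lambda(P^\perp a+y\beta)\|^2+O(\epsilon py^2). \tag{15}$$

By (14), we may take $V=E$ in Lemma 3(c). With (7) and (13), every candidate with a near design satisfies

$$\Delta(\Omega)\ge\tfrac12\|E\|_F^2-O(\epsilon py^2). \tag{16}$$

Conversely, $\Omega=\mathcal J^{-1}(T-E)$ is positive definite and lies in $P\mathbb H$. It has $\mathcal D(\Omega)=\Phi(-T^{-1/2}ET^{-1/2})$, so

$$\Delta(\mathcal J^{-1}(T-E))=\tfrac12\|E\|_F^2+O(\epsilon py^2). \tag{17}$$

**Step IV: The true partition.** For a design with the true partition, $P^\perp a=a-Pa$ lies in $\mathcal T$. So does the range of $P_0$. Since $\Lambda\succeq\mathrm{Id}/2$, inequality (11) gives

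$$\|H^\perp\Lambda(P^\perp a+y\beta)\|=\min_{w\in\mathrm{range}(P_0)}\|\Lambda(P^\perp a+y\beta-w)\|\ge y/72 .$$

If the design is near, (15) and (16) yield, for small $\epsilon$,

$$\Delta\ge\tfrac12\|H^\perp\Psi\|_F^2+cpy^2. \tag{18}$$

Otherwise, use $\rho\le Cb/\sqrt p$ in Lemma 3(d) to get $\Delta\ge cb^2-Cpy^2$. The constants here and in $\|\Psi\|_F^2=O(py^2)$ do not involve $C_2$. Choosing $C_2$ large therefore extends (18) to every candidate with the true partition.

**Step V: The wrong partition.** For $(u',z')$,

$$P'^\perp a+y\beta=yP'\beta=yP_0\beta+O(\epsilon y),\qquad H^\perp\Lambda P_0=0.$$

By (15) and (17), the candidate $\Omega=\mathcal J^{-1}(T-E)$ has

$$\Delta(\Omega)\le\tfrac12\|H^\perp\Psi\|_F^2+O(\epsilon py^2). \tag{19}$$

It remains to check that this candidate lies in $\mathcal P$. By (14), $|\Omega-\Omega^*+\mathcal J^{-1}Z|=O(y)$. Its intercept is the average of the $\Omega_k$, which is positive definite. Its factors are

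$$\Theta_r=\Omega[u'^{(r)}]=\{1+O(\epsilon)\}I+\eta\{r+O(\epsilon)\}\Gamma-N_r+O(y),$$

where the braces are scalars and the last error is in operator norm. So the factors are positive definite, and $\|\Theta_r\|_F\le2\sqrt p$.

By Lemma 3(a) and (9), the last two terms have projection on $\mathcal S=\mathrm{span}\{I,\Gamma\}$ of Frobenius norm $O(\sqrt p\,y)=O(\epsilon\eta\sqrt p)$. The projection of $\Theta_r$ is thus again of the form $\{1+O(\epsilon)\}I+\eta\{r+O(\epsilon)\}\Gamma$. It follows that $g(\Theta_r,\Theta_s)\ge cp\eta^2$ for $r\ne s$. Hence $1-\cos(\Theta_r,\Theta_s)\ge c\gamma/\epsilon^2>\gamma$, and the candidate is feasible.

**Step VI: Combine.** For small $\epsilon$, (18) and (19) give $\mathcal Q(z')\le\mathcal Q(z^*)-cpy^2$. So the MLE misses the partition.

Repeating the shift of $k_1,\dots,k_R$ produces a cycle of $R$ partitions. Given any penalty, some partition in the cycle has a penalty at least as large as that of its successor. Running the construction with that partition as $z^*$ proves the last claim. □

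## 4 Rates of other estimators

### Split estimator

*Proof of Theorem 3.* Let $n'=\lfloor n/2\rfloor$, and write $S'_k=\Sigma_k^{1/2}(X_kX_k^\top/n')\Sigma_k^{1/2}$. Since $n\ge C(p+q)$, the smallest eigenvalues of all the $X_kX_k^\top/n'$ exceed $1/4$ with probability at least $1-e^{-q}$ (Vershynin, 2018). On this event, inverting them is the same as applying $\varphi(x)=1/\max(x,1/4)$.

By orthogonal invariance, $\mathbb E\varphi(X_kX_k^\top/n')=\kappa I$, with the same $\kappa$ for all $k$. Jensen's inequality and $\varphi(x)\ge1/(x+1/4)$ give $4/5\le\kappa\le4$.

The map $X\mapsto\varphi(XX^\top/n')$ is $C/\sqrt n$-Lipschitz in Frobenius norm. Indeed, it is a diagonal block of the Lipschitz function $x\mapsto\varphi(x^2)$ applied to the symmetric dilation of $X/\sqrt{n'}$. Scalar Lipschitz functions are Frobenius-Lipschitz on symmetric matrices, with the same constant.

Outside an event of probability $2e^{-q}$, we therefore have

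$$(S')^{-1}=\kappa\Omega^*+\Xi',\qquad(S'')^{-1}=\kappa\Omega^*+\Xi'',$$

where $\Xi'$ and $\Xi''$ are independent, centered, $C/\sqrt n$-Lipschitz functions of standard Gaussian vectors.

For unit $x,x'\in\mathbb R^K$ and $s\ge1$, Gaussian concentration gives $\|\Xi'[x]\|_F\le C(p+\sqrt s)/\sqrt n$ with probability $1-e^{-s}$. Conditioning on $\Xi'$ then gives $|\langle\Xi'[x],\Xi''[x']\rangle|\le C(p\sqrt s+s)/n$ with probability $1-2e^{-s}$. Take $s=Cq$ and a union bound over $1/4$-nets. With probability $1-e^{-q}$, the matrix $G=(\langle\Xi'_k,\Xi''_l\rangle)_{kl}$ satisfies $\|G\|_{op}\le C(y\sqrt q+q/n)$. Gaussian concentration also gives $\|\mathcal R(\Xi'+\Xi'')\|_F\le C\sqrt{q/n}$ with probability $1-e^{-q}$.

Hence, with probability at least $1-4e^{-q}\ge1-e^{-t}$, all designs satisfy

$$\begin{aligned}\mathcal L(u,z)-\mathcal L(u^*,z^*)&=\kappa^2b^2+\kappa\langle P^\perp\Omega^*,\Xi'+\Xi''\rangle-\mathrm{tr}\{(P-P_*)G\}\\&\ge cb^2-C(q/n+\rho y\sqrt q).\end{aligned}$$

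This is the bound of Lemma 3(d) without the term $py^2$. As in (8), it is at least $cpm^2\gamma$ for every wrong partition once $n\ge Cn_0(q)$. □

### All estimators

*Proof of Theorem 4.* **Step I: Two hypotheses.** Take $z^*$ and $a$ from the proof of Theorem 2, with $y$ replaced by zero. Then $a_{k_r}=3m$ for every $r$. Exchanging the labels of $k_1$ and $k_2$ changes the partition but preserves all group sums and norms. For each of these two labelings, and a traceless symmetric $D$, take

$$\Theta_0=I,\qquad\Theta_r=\|a_{I_r}\|\{I+(2r-3)D\}.$$

Both points lie in $\mathcal P^*$ if $\|D\|_{op}$ is small and $\|D\|_F^2\ge Cp\gamma$. Their distributions differ only at $k_1$ and $k_2$. There the precision matrices are $(1+3m)(I\pm\mu D)$, in opposite orders, with $\mu=3m/(1+3m)$.

For $D=C\sqrt\gamma\,\Gamma$, the Kullback–Leibler divergence is at most $Cnpm^2\gamma$. Pinsker's inequality proves the first case.

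**Step II: A prior.** Suppose $p\le n$ and $\zeta=nm\gamma$ is small. We may assume $pm>1$, since otherwise the first case applies. By (A), $p$ is then large.

Let $\pi$ be the centered Gaussian law with covariance $v\,\mathrm{Id}$ on traceless symmetric matrices, conditioned on $\|D\|_{op}\le3\sqrt{vp}$. Take $v=C_3\gamma/p$ with $C_3$ large. With $\pi$-probability at least $0.99$, we have $\|D\|_F^2\ge vp^2/4$, and then both points lie in $\mathcal P^*$.

Let $X$ be the data outside $k_1,k_2$. Its law is the same under both hypotheses, and its log-likelihood is concave in $D$. So both $\pi$ and the posterior $\pi_X$ are $1/v$-strongly log-concave. Any such law satisfies (Ledoux, 2001)

$$\mathbb E\exp\langle V,D-\mathbb ED\rangle\le\exp(v\|V\|_F^2/2). \tag{20}$$

Let $\bar D$ be the posterior mean. Apply (20) to $\pi$ with $V=\bar D/v$. The variational formula for relative entropy gives $\|\bar D\|_F^2\le2v\,KL(\pi_X\|\pi)$. The mean of this divergence is the mutual information between $D$ and $X$. Comparing with the law of $X$ at $D=0$, and using $\|a\|=O(1)$, bounds it by $Cnp\gamma$. Thus

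$$\mathbb E\|\bar D\|_F^2\le Cn\gamma^2. \tag{21}$$

**Step III: Combine.** Under either hypothesis, compare the conditional law of the two remaining samples given $X$ with their law at $D=0$. For independent $D,D'\sim\pi_X$, Gaussian integration gives

$$1+\chi^2=\mathbb E\left[\frac{\det(I-\mu^2D^2)\det(I-\mu^2D'^2)}{\det\{I-\mu^2(D+D')^2\}}\right]^{n/2}\le\mathbb E\exp\{n\mu^2\langle D,D'\rangle+Cnpm^4\gamma^2\}.$$

Apply (20) twice, using $\|D\|_F^2,\|\bar D\|_F^2\le9vp^2$ and $p\le n$. This yields

$$\log(1+\chi^2)\le n\mu^2\|\bar D\|_F^2+C\zeta^2 .$$

Since $KL\le\log(1+\chi^2)$, inequality (21) puts both mixtures within divergence $C\zeta^2$ of a common law. Their total variation distance is therefore at most $C\zeta$. Every estimator then errs with probability at least $(1-C\zeta)/2-0.01\ge1/3$ at some point of $\mathcal P^*$. □
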